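\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lb}{\mathsf{LB}}
\newcommand{\ub}{\mathsf{UB}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Pre-trends Can Replace the Assumptions on Missingness\\in Difference-in-differences Trimming Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When outcomes are missing not at random, a difference-in-differences (DID) design can still bound the treatment effect among always-respondents. Existing bounds combine parallel trends within principal strata with assumptions that supply counterfactual response rates. I show that these response assumptions can be dropped if parallel trends within strata also covers the pre-treatment waves. Under a rank condition on observed means, the pre-trends of respondents and nonrespondents identify the proportion of always-respondents, even though treatment selection depends on the strata. I derive the resulting sharp bounds, which lie inside the existing ones whenever the existing assumptions also hold. I also determine exactly which designs identify the proportion for generic parameters. With monotone response, three pre-treatment waves are necessary and sufficient. Without it, the threshold is three waves if both arms contain several groups and four if only one does. If each arm is a single group, no number of waves suffices.
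\end{abstract}

\section{Introduction}

Panel surveys lose respondents, and the treatment under study may affect who is lost. A DID comparison of the remaining units then mixes the effect of the treatment with a change in composition. Principal stratification (Frangakis and Rubin 2002) separates the two by focusing on always-respondents, who would answer under either treatment status. Their average treatment effect on the treated (ATT-AR) can be bounded by trimming (Zhang and Rubin 2003; Lee 2009), provided we know enough about how many of them there are.

Random assignment supplies that information in an experiment, but a DID study must find it elsewhere. Shin (2024, Theorem 2) bounds the ATT-AR under parallel trends within principal strata, parallel trends of missingness, and either monotone response or equal effects on response in the two arms. In concurrent work, Rathnayake et al.\ (2026) obtain the same bounds, prove them sharp, and extend them to covariates, other strata and two-by-two comparisons in staggered designs. Viviens (2026) instead obtains the strata proportions from a changes-in-changes model of response. Semenova, Khandamiryan and Korobka (2026) give sharp bounds with covariates and without monotonicity when treatment is unconfounded. Each of these papers uses an assumption to carry response rates from one arm to the other. Other approaches target different parameters, through distributional restrictions on outcomes (Ghanem et al.\ 2024) or a shadow variable (Li and Mu 2026).

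In this paper, I ask whether any assumption on response rates is needed. The starting point is that pre-treatment outcomes are recorded even for units that later drop out. If each stratum has its own mean trend, the pre-trend of any observed set of respondents or nonrespondents is a mixture of two stratum trends. The treated and comparison arms pair the strata differently, and this difference can reveal the mixing proportions. I obtain three main results.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives sharp bounds on the ATT-AR with no assumption linking response rates across groups. With monotonicity, the usual two groups are enough. With a second comparison group, such as a not-yet-treated cohort, monotonicity is also unnecessary, and the counterfactual trend is point identified.
\item Proposition~\ref{prop:width} shows that in these cases the bounds shrink to a point as the pre-trends of the strata separate, however heterogeneous the treatment effects are.
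\item Theorem~\ref{thm:design} gives the necessary and sufficient number of pre-treatment waves for every number of treated and comparison groups.
\end{enumerate}
These gains have a price. Parallel trends within strata must hold for the earlier waves and for each group used, and the strata must differ in their pre-trends. Some additional input is unavoidable, since the existing bounds are sharp with two waves and two groups.

Several ingredients are borrowed. Variation in strata proportions, with stratum means held fixed, is used by Jiang, Ding and Geng (2016) across randomized trials and by Wang, Zhou and Richardson (2017) across covariate values. Henry, Kitamura and Salani\'e (2014) show that such variation only partially identifies a single mixture. Mealli and Pacini (2013) sharpen bounds with secondary outcomes. Trimming subject to mean constraints is zonoid trimming (Koshevoy and Mosler 1997), and its dual is the quantile balancing argument of Dorn and Guo (2023). To my knowledge, the new contributions are the identification of strata proportions from pre-trends under confounded treatment, the resulting bounds, and the exact design requirements.

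\section{Problems of the Existing Approach}\label{sec:problem}

This section reviews the assumptions behind the existing bounds and describes what the data can say without them.

\subsection{Motivating Example}\label{sec:example}

Suppose treatment never discourages response. In the treated group, 40\% of units always respond, 40\% respond only if treated, and 20\% never respond. In the comparison group the shares are 80\%, 10\% and 10\%. The untreated change after baseline has mean zero in every stratum. The treatment effect is zero for always-respondents and one for if-treated-respondents.

Both groups have a response rate of 80\%. An analyst who assumes parallel trends of missingness concludes that treatment does not affect response, and trims nothing. The bounds collapse to the complete case DID of $0.5$, although the ATT-AR is zero. Yet if-treated-respondents may have followed a distinctive path before treatment. Their presence would then show in the pre-trend of the treated respondents.

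\subsection{Setup and Notation}

There are $J\ge1$ pre-treatment waves, with outcomes $Y_1,\dots,Y_J$, and a post-treatment wave $T$, with potential outcomes $Y_T(0),Y_T(1)$ and potential response indicators $R(0),R(1)$. As in Shin (2024), the population consists of units whose pre-treatment outcomes are observed, and there is no anticipation. Outcomes are real-valued and integrable, with no known restriction on their range.

Each unit belongs to a group $G$, such as a region or an adoption cohort. There are $n_1\ge1$ treated groups ($D=1$) and $n_0\ge1$ comparison groups ($D=0$), each of positive probability. Write $\E_g$ for expectation given $G=g$. With $R=R(D)$ and $Y_T=Y_T(D)$, we observe
\[
O=(G,\,R,\,Y_1,\dots,Y_J,\,RY_T).
\]
The principal stratum $S=(R(1),R(0))$ takes the values $11$ (always-respondents), $10$ (if-treated-respondents), $01$ (if-control-respondents) and $00$ (never-respondents). Let $\pi_s(g)=\Pr(S=s\mid G=g)$, and assume $\pi_{11}(g)>0$ in each treated group. The target is
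\[
\text{ATT-AR}=\E[Y_T(1)-Y_T(0)\mid D=1,S=11].
\]
Collect the pre-trends and the post-treatment change as
\[
V=(Y_2-Y_1,\dots,Y_J-Y_{J-1}),\qquad X=(1,V)\in\R^J,\qquad \Delta(d)=Y_T(d)-Y_J,
\]
and let $\Delta=\Delta(D)$.

\begin{assumption}[Principal strata parallel trends in all waves]\label{a:pt}
For each stratum $s$ there are $u_s\in\R^J$, with first coordinate one, and $\lambda_s\in\R$ such that
\[
\E_g[X\mid S=s]=u_s,\qquad \E_g[\Delta(0)\mid S=s]=\lambda_s\qquad\text{whenever }\pi_s(g)>0.
\]
\end{assumption}

For $J=n_0=n_1=1$ this is Assumption 3 of Shin (2024). It leaves outcome levels, treatment effects and strata proportions free to vary across groups. In particular, the overall pre-trends of the groups need not be parallel.

A \emph{population} is a joint law of $(G,S,Y_1,\dots,Y_J,Y_T(0),Y_T(1))$. It is \emph{compatible} if it satisfies the maintained assumptions and generates the law of $O$. The identified set of a parameter is the set of its values over compatible populations. Throughout, the true population satisfies the maintained assumptions.

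\subsection{Trimming Bounds and Assumptions on Missingness}

In the population that responded at baseline, Assumptions 5--7 of Shin (2024) take the following form.

\begin{assumption}[Monotonicity]\label{a:mono}
$R(1)\ge R(0)$.
\end{assumption}
\begin{assumption}[Parallel trends of missingness]\label{a:miss}
$\E[R(0)\mid D=1]=\E[R(0)\mid D=0]$.
\end{assumption}
\begin{assumption}[Equal effects on response]\label{a:equal}
$\E[R(1)-R(0)\mid D=d]$ is the same for $d=0,1$.
\end{assumption}

Let $r_d=\Pr(R=1\mid D=d)$. Under Assumptions~\ref{a:mono} and~\ref{a:miss}, always-respondents have mass $r_0$ in both arms. Under Assumptions~\ref{a:miss} and~\ref{a:equal}, their mass in each arm is at least $r_0+r_1-1$. The existing bounds retain this mass from the top or bottom of the respondents' distribution of $\Delta$ in each arm, and then take differences of means.

Assumption~\ref{a:miss} says that untreated attrition is unconfounded, which is a strong requirement in a design chosen because of confounding. Without monotonicity, the bounds also trim both arms at a worst-case proportion, and that proportion can be zero.

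\subsection{Identification Challenges without Assumptions on Missingness}

Call the event $\{G=g,R=r\}$ a \emph{cell}. Define the observed moments
\[
x_{gr}=\E_g[X\one\{R=r\}],\qquad y_g=\E_g[R\Delta].
\]
Each cell contains two strata. For a treated group $g$ and a comparison group $h$, Assumption~\ref{a:pt} gives
\begin{align}
x_{g1}&=\pi_{11}(g)u_{11}+\pi_{10}(g)u_{10},& x_{g0}&=\pi_{01}(g)u_{01}+\pi_{00}(g)u_{00},\label{eq:t}\\
x_{h1}&=\pi_{11}(h)u_{11}+\pi_{01}(h)u_{01},& x_{h0}&=\pi_{10}(h)u_{10}+\pi_{00}(h)u_{00},\label{eq:c}\\
y_h&=\pi_{11}(h)\lambda_{11}+\pi_{01}(h)\lambda_{01}.\label{eq:y}
\end{align}
A \emph{candidate} is a solution $(\pi,u,\lambda_{11},\lambda_{01})$ of these equations in which each $u_s$ has first coordinate one, $\pi\ge0$, and $\pi_{11}(g)>0$ for treated $g$. The first coordinates force the proportions in each group to sum to one.

The observed distribution must also allow each cell to be split as the candidate requires. In the respondent cells of comparison groups, let $W=(X,\Delta)$ and $\bar W_s=(u_s,\lambda_s)$. In all other cells, let $W=X$ and $\bar W_s=u_s$. A candidate is \emph{feasible} if every cell $(g,r)$ has a weight $w$, a function of $O$, such that
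\begin{equation}\label{eq:feas}
0\le w\le\one\{R=r\},\qquad \E_g[wW]=\pi_s(g)\bar W_s
\end{equation}
for one of its two strata $s$. By \eqref{eq:t}--\eqref{eq:y}, the weight $\one\{R=r\}-w$ then serves for the other.

For any group $g$, put $z_g=\pi_{11}(g)u_{11}$, whose first coordinate is $\pi_{11}(g)$. When this is positive, let $\lb_g$ and $\ub_g$ be the minimum and maximum of
\begin{equation}\label{eq:primal}
\frac{\E_g[w\Delta]}{\pi_{11}(g)}\qquad\text{subject to}\quad 0\le w\le R,\quad \E_g[wX]=z_g.
\end{equation}
These are trimmed means in which the retained units must have both the mass and the mean pre-trend of always-respondents. For treated groups, let $q_g$ be proportional to $\Pr(G=g)\pi_{11}(g)$ and sum to one. Sums involving $q_g$ run over treated groups.

\begin{lemma}[Compatible parameters]\label{lem:comp}
Under Assumption~\ref{a:pt}, a candidate is the parameter of a compatible population if and only if it is feasible. Over the compatible populations with that parameter, the ATT-AR takes exactly the values in
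\[
\Big[\sum_g q_g\lb_g-\lambda_{11},\ \sum_g q_g\ub_g-\lambda_{11}\Big].
\]
Moreover, for a feasible candidate,
\begin{equation}\label{eq:dual}
\begin{aligned}
\pi_{11}(g)\,\ub_g&=\inf_{\beta\in\R^J}\big\{\beta'z_g+\E_g[R(\Delta-\beta'X)_+]\big\},\\
\pi_{11}(g)\,\lb_g&=\sup_{\beta\in\R^J}\big\{\beta'z_g-\E_g[R(\beta'X-\Delta)_+]\big\}.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:comp}.
\end{proof}

Under any restriction on $\pi$, the identified set is thus the union of these intervals over the feasible candidates that obey it. For $J=n_0=n_1=1$ we have $X=1$, so \eqref{eq:primal} is ordinary trimming and feasibility says $\lb_h\le\lambda_{11}\le\ub_h$. Imposing Assumption~\ref{a:miss} with Assumption~\ref{a:mono} or~\ref{a:equal} then gives the existing bounds. Imposing none of them gives nothing in a two-group design, even with a long panel.

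\begin{proposition}[Two groups are uninformative]\label{prop:two}
Let $n_0=n_1=1$ and let $J$ be arbitrary. Suppose all four cells have positive probability, $V$ has full support in the nonrespondent cells, and $(V,\Delta)$ has full support in the respondent cells. Under Assumption~\ref{a:pt} alone, the identified set of the ATT-AR is $\R$, and the proportion of always-respondents among the treated can be arbitrarily small.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:two}.
\end{proof}

\section{The Proposed Approach}\label{sec:method}

Either monotonicity or a third group overturns Proposition~\ref{prop:two}. I first identify the strata proportions and then bound the ATT-AR.

\subsection{Identification of Strata Proportions with Pre-trends}

For $r=0,1$, define the observed subspaces of $\R^J$
\[
\cT_r=\spn\{x_{gr}:g\text{ treated}\},\qquad \cC_r=\spn\{x_{hr}:h\text{ comparison}\}.
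\]

\begin{condition}[Relevance of pre-trends]\label{c:rank}
One of the following holds.
\begin{itemize}
\item[(M)] Assumption~\ref{a:mono} is maintained and $\dim(\cC_1+\cC_0+\cT_0)=3$.
\item[(A)] $\dim(\cC_1+\cC_0)=4$.
\item[(B)] There is one comparison group $h$, $\dim(\cT_1+\cT_0)=4$, and neither $x_{h1}$ nor $x_{h0}$ lies in $\cT_0$.
\item[(C)] $\cT_1$, $\cC_1$ and $\cC_0$ each have dimension two, and $\cT_1$ differs from the other two.
\end{itemize}
\end{condition}

Apart from monotonicity in (M), these are statements about observed means. Case (M) is available with two groups. Case (A) needs a second comparison group, (B) a second treated group, and (C) both. In a staggered design, case (A) applies to one adoption cohort at a time, with the cohorts still untreated at wave $T$ as comparison groups.

\begin{proposition}[Identification of always-respondent proportions]\label{prop:share}
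Under Assumption~\ref{a:pt} and Condition~\ref{c:rank}, the vector $z_g$, and hence $\pi_{11}(g)$, is identified for every treated group $g$, as follows.
\begin{itemize}
\item[(M)] $z_g$ is the $\cC_1$-component of $x_{g1}$ in the direct sum $\cC_1\oplus(\cC_0+\cT_0)$.
\item[(A)] $z_g$ is the $\cC_1$-component of $x_{g1}$ in the direct sum $\cC_1\oplus\cC_0$.
\item[(B)] In $\cT_1\oplus\cT_0$, the $\cT_1$-components of $x_{h1}$ and $x_{h0}$ are positive multiples of $u_{11}$ and $u_{10}$. The first equals $z_h$.
\item[(C)] $u_{11}$ spans $\cT_1\cap\cC_1$, and $u_{10}$ spans $\cT_1\cap\cC_0$.
\end{itemize}
In (B) and (C), $z_g$ is the first term in the expansion of $x_{g1}$ in the basis $(u_{11},u_{10})$. In (M), (A) and (C), one can write $z_g=\sum_h a_hx_{h1}$, summing over comparison groups, and every such representation gives
\begin{equation}\label{eq:lambda}
\lambda_{11}=\frac{\sum_h a_hy_h}{\pi_{11}(g)}.
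\end{equation}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:share}.
\end{proof}

Case (A) resembles a synthetic control (Abadie, Diamond and Hainmueller 2010) with weights of either sign. We reproduce the mean pre-trend of the treated respondents as an affine combination of the mean pre-trends of the comparison cells, including the nonrespondent cells. The total weight on the respondent cells is the share of always-respondents among treated respondents. The same weights, rescaled to sum to one, give their counterfactual trend.

To see case (M) at work, return to Section~\ref{sec:example} with $J=3$. Let $V$ have means $(0,0)$, $(1,0)$ and $(0,1)$ in strata $11$, $10$ and $00$. Then
\[
\underbrace{(0.8,\,0.4,\,0)}_{x_{g1}}=\tfrac12\underbrace{(0.8,\,0,\,0)}_{x_{h1}}+4\underbrace{(0.2,\,0.1,\,0.1)}_{x_{h0}}-2\underbrace{(0.2,\,0,\,0.2)}_{x_{g0}}.
\]
The first term on the right gives the correct proportion, $\pi_{11}(g)=0.4$.

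\begin{remark}[Testable implications]
Assumption~\ref{a:pt} restricts the data: the vectors $x_{gr}$ span at most four dimensions, or three under monotonicity. In case (A), decomposing $x_{g0}$ in the same way also identifies $\pi_{01}(g)$. Assumptions~\ref{a:mono} and~\ref{a:miss} can then be refuted by the data.
\end{remark}

\subsection{Sharp Partial Identification of the ATT-AR}

Proposition~\ref{prop:share} makes $q_g$, $\lb_g$ and $\ub_g$ functions of the observed law. In cases (M), (A) and (C), let $\lambda^-=\lambda^+$ be the value in \eqref{eq:lambda}. In case (B), let $\lambda^-=\lb_h$ and $\lambda^+=\ub_h$.

\begin{theorem}[Sharp bounds without assumptions on response rates]\label{thm:main}
Suppose Assumption~\ref{a:pt} and Condition~\ref{c:rank} hold.
\begin{enumerate}
\item The identified set of the ATT-AR is the bounded interval
\begin{equation}\label{eq:main}
\Big[\sum_g q_g\lb_g-\lambda^+,\ \sum_g q_g\ub_g-\lambda^-\Big].
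\end{equation}
\item Adding any restriction on the proportions $\pi$ that the true population satisfies leaves this set unchanged. In particular, if Assumption~\ref{a:miss} holds together with Assumption~\ref{a:mono} or~\ref{a:equal}, then \eqref{eq:main} is contained in the corresponding bounds of Shin (2024, Theorem 2).
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

Case (M) removes Assumption~\ref{a:miss} from the first part of Shin's theorem. The other cases remove Assumptions~\ref{a:miss} and~\ref{a:equal} from the second part. In cases (A) and (C), the interval tightens that second part through three channels. Trimming uses the actual proportion of always-respondents, the comparison arm needs no trimming, and the retained treated units must match a known pre-trend.

The next result measures the last channel. Among the respondents of treated group $g$, let $p$ be the share of always-respondents, and let $\sigma^2$ be the residual variance from the least squares projection of $\Delta$ on $X$. In the same subpopulation, let
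\[
m=\sup\big\{c'(u_{11}-u_{10}):\E[\operatorname{Var}(c'X\mid S)]\le1\big\}
\]
be the Mahalanobis distance between the pre-trends of the two strata.

\begin{proposition}[Width of the bounds]\label{prop:width}
If $0<p<1$ and $(X,\Delta)$ has finite second moments among these respondents, then
\[
\ub_g-\lb_g\le\frac{2\sigma}{p}\Big(m^2+\frac1{p(1-p)}\Big)^{-1/2}.
\]
Suppose also that among them $Y_t=\alpha+\mu_t(S)+\varepsilon_t$ for $t\le J$, where $\alpha$ is a unit effect and, given $S$, the vector $\varepsilon$ has mean zero and a covariance matrix with eigenvalues at most $\kappa^2$. Then
\[
m^2\ge\kappa^{-2}\sum_{t=1}^J(d_t-\bar d)^2,\qquad d_t=\mu_t(11)-\mu_t(10),\qquad \bar d=\frac1J\sum_{t=1}^J d_t.
\]
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:width}.
\end{proof}

Let $J$ grow with $\sigma$, $\kappa$ and $1/p$ bounded. If the variance of the gap $d_t$ across waves stays away from zero, the width of \eqref{eq:main} in cases (M), (A) and (C) is $O(J^{-1/2})$. If the gap is linear in $t$ with a fixed nonzero slope, the width is $O(J^{-3/2})$. Neither statement requires homogeneous treatment effects.

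\begin{remark}[Point identification]
In case (C), suppose the average effect within each of strata $11$ and $10$ is the same in all treated groups. Write $u_{11}=\sum_g b_gx_{g1}=\sum_h a_hx_{h1}$, summing over treated and comparison groups respectively. The argument for \eqref{eq:lambda} now applies to both arms and gives $\text{ATT-AR}=\sum_g b_gy_g-\sum_h a_hy_h$. The effects in the two strata may differ arbitrarily.
\end{remark}

\subsection{Necessary and Sufficient Numbers of Groups and Waves}

Could a different argument identify the proportions from a smaller design? To answer this, call a population \emph{regular} if it has the following properties, with stratum $01$ omitted when monotonicity is maintained.
\begin{enumerate}
\item[(i)] Every stratum occurs in every group, and $(V,\Delta)$ has a strictly positive density on $\R^J$ given $(G,S)$.
\item[(ii)] Any $J$ or fewer of the vectors $u_s$ are linearly independent.
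\item[(iii)] Without monotonicity: if an arm has several groups, then for each $r$ the ratio of the two strata in cell $(g,r)$ is not constant across those groups. Also, if $J=3$, then $u_{11}-u_{01}$ is not parallel to $u_{10}-u_{00}$.
\end{enumerate}
Properties (ii) and (iii) fail only on zero sets of nonzero polynomials in $(\pi,u)$, which have Lebesgue measure zero.

\begin{theorem}[Exact design requirements]\label{thm:design}
Suppose the true population is regular and satisfies Assumption~\ref{a:pt}. For each treated group $g$, the proportion $\pi_{11}(g)$ is identified if and only if $J\ge J^*$, where $J^*$ is given below.
\begin{center}\normalfont
\begin{tabular}{lcc}
\toprule
Design & With monotonicity & Without monotonicity\\
\midrule
$n_0=n_1=1$ & $3$ & $\infty$\\
$\min(n_0,n_1)=1<\max(n_0,n_1)$ & $3$ & $4$\\
$\min(n_0,n_1)\ge2$ & $3$ & $3$\\
\bottomrule
\end{tabular}
\end{center}
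Whenever $J\ge J^*$, Condition~\ref{c:rank} holds and Theorem~\ref{thm:main} applies.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:design}.
\end{proof}

Identification here is against all compatible populations, regular or not. At a regular population, Condition~\ref{c:rank} is therefore necessary as well as sufficient for identifying the proportion.

\subsection{Estimation}

Consider case (M) or (A). Among the observed vectors that span the two summands in Proposition~\ref{prop:share}, fix a basis of each. Regress the sample version of $x_{g1}$ on the sample versions of these basis vectors. The coefficients on the vectors $\hat x_{h1}$ give $\hat z_g$, and \eqref{eq:lambda}, for one fixed $g$, gives $\hat\lambda_{11}$. Then solve the sample versions of \eqref{eq:dual}, which are linear programs.

\begin{proposition}[Asymptotic normality]\label{prop:est}
Suppose Assumption~\ref{a:pt} and case (M) or (A) hold, the data are $N$ independent draws of $O$, and $(X,R\Delta)$ has finite second moments. Suppose each program in \eqref{eq:dual} has a unique solution for each treated group. Then the estimated endpoints of \eqref{eq:main} are jointly $\sqrt N$-asymptotically normal. Their limit law is the same as if those solutions were known.
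\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:est}.
\end{proof}

\section{Numerical Illustration}

This section compares the bounds in a constructed population where the existing assumptions are true. There are four pre-treatment waves and one treated group, with
\[
(\pi_{11},\pi_{10},\pi_{01},\pi_{00})=(0.4,0.2,0.2,0.2).
\]
Two comparison groups $h$ and $h'$ of equal size have proportions $(0.5,0.3,0.1,0.1)$ and $(0.3,0.1,0.3,0.3)$. Assumptions~\ref{a:miss} and~\ref{a:equal} hold, and monotonicity fails.

Given $(G,S)$, the coordinates of $V$ are independent Bernoulli variables. Their means are $0.1$, except that the first has mean $0.9$ in stratum $10$, the second in stratum $01$, and the third in stratum $00$. The change $\Delta(0)$ is uniform on $[-1,1]$ and independent of $(G,S,V)$, and the treatment effect is one. Case (A) holds, with $z_g=x_{h1}-x_{h'1}/3$ and $\lambda_{11}=0$.

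Retaining the top fraction $f$ of this uniform law raises its mean by $1-f$. The existing bounds retain $f=1/3$ in each arm, whereas the true fraction is $2/3$. In \eqref{eq:primal}, we must retain mass $0.36$ out of $0.38$ where $V_1=0$, and $0.04$ out of $0.22$ where $V_1=1$. Trimming within these two sets also matches the other coordinates of $V$, by independence. The half-width of the sharp interval is therefore
\[
\frac1{0.4}\Big(0.36\cdot\frac{0.02}{0.38}+0.04\cdot\frac{0.18}{0.22}\Big)=\frac{27}{209}.
\]

\begin{table}[ht]
\centering
\begin{tabular}{lrr}
\toprule
Information used & LB & UB\\
\midrule
Existing bounds (Assumptions~\ref{a:miss} and~\ref{a:equal}, no covariates) & $-0.333$ & $2.333$\\
Identified proportions, both arms trimmed & $0.333$ & $1.667$\\
Adding the identified counterfactual trend & $0.667$ & $1.333$\\
Adding the pre-trend constraint (Theorem~\ref{thm:main}) & $0.871$ & $1.129$\\
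\bottomrule
\end{tabular}
\caption{Population bounds on the ATT-AR, whose true value is one.}\label{tab:num}
\end{table}

Table~\ref{tab:num} shows the contribution of each channel. The existing interval contains zero. The new one excludes zero and is about a tenth as wide, although it uses neither assumption on response rates.

\section{Concluding Remarks}

Parallel trends within principal strata can determine how many always-respondents there are. The information comes from the pre-treatment outcomes of units that later drop out, which complete case analysis discards. Using it yields sharp bounds without any assumption that equates response behavior across arms.

The method depends on the strata having different pre-trends. If Condition~\ref{c:rank} fails, Lemma~\ref{lem:comp} still describes the identified set, but restrictions on response may be needed to make that set useful. Proposition~\ref{prop:est} is a pointwise result, and its approximation may be poor when the condition nearly fails. Inference that is robust to such cases, and an extension to incomplete pre-treatment records, are left for future work.

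\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abadie, A., A. Diamond and J. Hainmueller. 2010. Synthetic control methods for comparative case studies. \emph{Journal of the American Statistical Association} 105:493--505.
\item Cinelli, C. and C. Hazlett. 2020. Making sense of sensitivity: Extending omitted variable bias. \emph{Journal of the Royal Statistical Society B} 82:39--67.
\item Dorn, J. and K. Guo. 2023. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{Journal of the American Statistical Association} 118:2645--2657.
\item Frangakis, C. and D. Rubin. 2002. Principal stratification in causal inference. \emph{Biometrics} 58:21--29.
\item Ghanem, D., S. Hirshleifer, D. K\'edagni and K. Ortiz-Becerra. 2024. Correcting attrition bias using changes-in-changes. arXiv:2203.12740.
\item Henry, M., Y. Kitamura and B. Salani\'e. 2014. Partial identification of finite mixtures in econometric models. \emph{Quantitative Economics} 5:123--144.
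\item Jiang, Z., P. Ding and Z. Geng. 2016. Principal causal effect identification and surrogate end point evaluation by multiple trials. \emph{Journal of the Royal Statistical Society B} 78:829--848.
\item Koshevoy, G. and K. Mosler. 1997. Zonoid trimming for multivariate distributions. \emph{Annals of Statistics} 25:1998--2017.
\item Lee, D. 2009. Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76:1071--1102.
\item Li, J. and D. Mu. 2026. Semiparametric difference-in-differences estimation with missing not at random data: A shadow variable approach. arXiv:2606.08474.
\item Mealli, F. and B. Pacini. 2013. Using secondary outcomes to sharpen inference in randomized experiments with noncompliance. \emph{Journal of the American Statistical Association} 108:1120--1131.
\item Newey, W. and D. McFadden. 1994. Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4:2111--2245.
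\item Rathnayake, G., A. Negi, O. Bartalotti and X. Zhao. 2026. Difference-in-differences with sample selection. arXiv:2411.09221 (first version 2024).
\item Semenova, V., G. Khandamiryan and Y. Korobka. 2026. Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.
\item Shapiro, A. 1991. Asymptotic analysis of stochastic programs. \emph{Annals of Operations Research} 30:169--186.
\item Shin, S. 2024. Difference-in-differences design with outcomes missing not at random. arXiv:2411.18772.
\item Sion, M. 1958. On general minimax theorems. \emph{Pacific Journal of Mathematics} 8:171--176.
\item van der Vaart, A. 1998. \emph{Asymptotic Statistics}. Cambridge University Press.
\item Viviens, J. 2026. Estimating the intensive margin effect in panel data settings. arXiv:2502.08614.
\item Wang, L., X.-H. Zhou and T. Richardson. 2017. Identification and estimation of causal effects with outcomes truncated by death. \emph{Biometrika} 104:597--612.
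\item Zhang, J. and D. Rubin. 2003. Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \emph{Journal of Educational and Behavioral Statistics} 28:353--368.
\end{list}}

\appendix
\section{Proofs for Section~\ref{sec:problem}}

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

\paragraph{Necessity.} In a compatible population, \eqref{eq:t}--\eqref{eq:y} follow from iterated expectations. The weight $w=\Pr(S=s\mid O)$ satisfies \eqref{eq:feas}, because $W$ is observed on the cell. For a treated group and $s=11$, this weight obeys the constraints in \eqref{eq:primal}, and
\begin{equation}\label{eq:effect}
\E_g[Y_T(1)-Y_T(0)\mid S=11]=\frac{\E_g[w\Delta]}{\pi_{11}(g)}-\lambda_{11}.
\end{equation}
The ATT-AR is the average of \eqref{eq:effect} with weights $q_g$, so it lies in the stated interval.

\paragraph{Sufficiency.} Take a feasible candidate and draw $O$ from its observed law. In each cell, assign the stratum in \eqref{eq:feas} with probability $w$, and the other stratum otherwise. This defines $R(0)$ and $R(1)$ consistently with $R$. Put $\lambda_{10}=\lambda_{00}=0$. Set $Y_T(0)=Y_J+\lambda_S$ wherever it is unobserved, and $Y_T(1)=Y_J$ wherever it is unobserved.

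The law of $O$ is unchanged. By \eqref{eq:feas}, the strata have proportions $\pi_s(g)$, and $X$ has mean $u_s$ in stratum $s$ of each group. The mean of $\Delta(0)$ is $\lambda_s$, by \eqref{eq:feas} for comparison respondents and by construction for all other units. Hence Assumption~\ref{a:pt} holds.

\paragraph{Attainment.} In each treated respondent cell, the construction may use any weight admissible in \eqref{eq:primal}, whatever is chosen in the other cells, and \eqref{eq:effect} then holds. The set $\{w:0\le w\le R\}$ is convex and weak-star compact in $L^\infty$. By integrability, its image
\[
K=\{(\E_g[wX],\E_g[w\Delta]):0\le w\le R\}\subset\R^{J+1}
\]
is convex and compact. Its section at $z_g$ is nonempty by feasibility, so it is a compact interval. Every value in $[\lb_g,\ub_g]$ is therefore attained.

\paragraph{Duality.} For a continuous function that is affine in each argument, a maximum over a compact convex set and an infimum over a convex set may be interchanged (Sion 1958). Thus
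\begin{align*}
\pi_{11}(g)\ub_g&=\max_{(x,t)\in K}\inf_\beta\{t+\beta'(z_g-x)\}\\
&=\inf_\beta\Big\{\beta'z_g+\max_{0\le w\le R}\E_g[w(\Delta-\beta'X)]\Big\}.
\end{align*}
The inner maximum is $\E_g[R(\Delta-\beta'X)_+]$. Replacing $\Delta$ by $-\Delta$ gives the lower bound. \qed

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

I first record a consequence of full support. Let $Z$ have support $\R^k$ and let $B\subset\R^k$ be bounded. Then there is $C<\infty$ such that each $b\in B$ equals $\E[fZ]$ for some function $f$ of $Z$ with $0\le f\le C$ and $\E f=1$. To see this, take a simplex whose interior contains the closure of $B$, and take small balls around its vertices. Each ball has positive probability. If the balls are small enough, the convex hull of the conditional means of $Z$ on them still contains $B$. Convex combinations of the normalized indicators of the balls give the required functions.

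Let $g$ be the treated group and $h$ the comparison group. Order the cells and strata as
\[
(c_1,c_2,c_3,c_4)=\big((g,1),(h,0),(g,0),(h,1)\big),\qquad (s_1,s_2,s_3,s_4)=(10,00,01,11).
\]
With $s_0=s_4$, cell $c_k$ contains strata $s_k$ and $s_{k-1}$. Give them shares $1-\epsilon$ and $\epsilon$ of the cell, where $0<\epsilon\le1/4$. Equations \eqref{eq:t} and \eqref{eq:c} become
\[
(1-\epsilon)u_{s_k}+\epsilon u_{s_{k-1}}=\E[X\mid c_k],\qquad k=1,\dots,4.
\]
By diagonal dominance, this system has a unique solution, bounded uniformly in $\epsilon$. Its first coordinates equal one. Put $\lambda_{11}=\lambda_{01}=\lambda:=\E[\Delta\mid c_4]$, so that \eqref{eq:y} holds.

Fix $\theta\in\R$. In each cell $c_k$, choose $f$ as above so that the weighted mean of $X$ is $u_{s_{k-1}}$. In $c_4$ also require the weighted mean of $\Delta$ to be $\lambda$, and in $c_1$ require it to be $\lambda+\theta$. The constant $C$ can be chosen independently of $\epsilon$. For $\epsilon\le1/C$, the weights $w=\epsilon f$ satisfy \eqref{eq:feas} for stratum $s_{k-1}$.

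The construction in Appendix~\ref{app:comp} now gives a compatible population. Its ATT-AR is $\theta$ by \eqref{eq:effect}, and $0<\pi_{11}(g)\le\epsilon$. \qed

\section{Proofs for Section~\ref{sec:method}}

\subsection{Proof of Proposition~\ref{prop:share}}\label{app:share}

Take any compatible population. By \eqref{eq:t} and \eqref{eq:c},
\begin{equation}\label{eq:incl}
\begin{aligned}
\cC_1&\subseteq\spn(u_{11},u_{01}),&\qquad \cC_0&\subseteq\spn(u_{10},u_{00}),\\
\cT_1&\subseteq\spn(u_{11},u_{10}),& \cT_0&\subseteq\spn(u_{01},u_{00}).
\end{aligned}
\end{equation}

\paragraph{Case (M).} Since $\pi_{01}=0$, we have $\cC_1\subseteq\spn(u_{11})$ and $\cC_0+\cT_0\subseteq\spn(u_{10},u_{00})$. The sum has dimension three, so both inclusions are equalities and the sum is direct. The unique decomposition of $x_{g1}$ is therefore $z_g+\pi_{10}(g)u_{10}$.

\paragraph{Case (A).} Dimension four forces both inclusions in the first line of \eqref{eq:incl} to be equalities and their sum to be direct. The decomposition of $x_{g1}$ is again $z_g+\pi_{10}(g)u_{10}$.

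\paragraph{Case (B).} The same reasoning applies to the second line of \eqref{eq:incl}. By \eqref{eq:c}, the $\cT_1$-components of $x_{h1}$ and $x_{h0}$ are $\pi_{11}(h)u_{11}$ and $\pi_{10}(h)u_{10}$. They are nonzero because neither $x_{h1}$ nor $x_{h0}$ lies in $\cT_0$.

\paragraph{Case (C).} The inclusions for $\cT_1$, $\cC_1$ and $\cC_0$ are equalities. The distinct planes $\cT_1$ and $\cC_1$ both contain $u_{11}\ne0$, so it spans their intersection. Likewise $u_{10}$ spans $\cT_1\cap\cC_0$.

\medskip
In (B) and (C), scaling the first coordinate to one determines $u_{11}$ and $u_{10}$. They form a basis of $\cT_1$, so \eqref{eq:t} determines $\pi_{11}(g)$ and $z_g$.

In (M), (A) and (C), we have shown that $u_{11}\in\cC_1$, so $z_g=\sum_ha_hx_{h1}$ for some $a$. Substituting \eqref{eq:c} gives
\[
\sum_ha_h\pi_{11}(h)=\pi_{11}(g),\qquad \sum_ha_h\pi_{01}(h)=0.
\]
This uses the independence of $u_{11}$ and $u_{01}$ in (A) and (C), and $\pi_{01}=0$ in (M). Equation \eqref{eq:y} now yields \eqref{eq:lambda}. \qed

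\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Proposition~\ref{prop:share}, all compatible populations share the same $z_g$ for treated $g$. They therefore share the same $q_g$, $\lb_g$ and $\ub_g$, which are finite by integrability.

In cases (M), (A) and (C), they also share $\lambda_{11}$, so Lemma~\ref{lem:comp} places the ATT-AR in \eqref{eq:main}. Applying the lemma to the true parameter shows that every point of \eqref{eq:main} is attained with the true proportions $\pi$. In case (M) this preserves monotonicity, which is the restriction $\pi_{01}=0$.

In case (B), all compatible populations share $z_h$, and $\pi_{11}(h)>0$. Feasibility in cell $(h,1)$ implies $\lambda_{11}\in[\lb_h,\ub_h]$, so the ATT-AR lies in \eqref{eq:main}. Conversely, take any $\tilde\lambda_{11}\in[\lb_h,\ub_h]$ and a weight attaining it in \eqref{eq:primal}. Keep the true $\pi$ and $u$. If $\pi_{01}(h)>0$, solve \eqref{eq:y} for $\tilde\lambda_{01}$. If $\pi_{01}(h)=0$, the weight must equal $R$ and \eqref{eq:y} already holds. There is no other comparison group, so the resulting candidate is feasible. As $\tilde\lambda_{11}$ varies, the intervals in Lemma~\ref{lem:comp} cover \eqref{eq:main}. This proves part 1.

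All the attaining populations have the true proportions, so they satisfy every true restriction on $\pi$. Assumptions~\ref{a:mono}--\ref{a:equal} are restrictions of this kind. Assumption~\ref{a:pt} also implies parallel trends within strata for the two pooled arms. Hence, when the missingness assumptions of either part of Shin's theorem are true, every attaining population satisfies all the hypotheses of that part. Its ATT-AR then lies within those bounds, which depend only on the law of $O$. This proves part 2. \qed

\subsection{Proof of Proposition~\ref{prop:width}}\label{app:width}

The argument is a Cauchy--Schwarz bound of the kind used for omitted variables by Cinelli and Hazlett (2020). All expectations and $L^2$ norms are taken among the respondents of group $g$. Let $A=\one\{S=11\}$, and write $\Delta=b'X+e$ with $\E[Xe]=0$.

An admissible weight has $\E[wX]=\E[AX]=pu_{11}$, so
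\[
\E[w\Delta]/p=b'u_{11}+\E[we]/p.
\]
It also has $\E w^2\le\E w=\E A^2$. Expanding the squares shows that $\|w-c'X\|\le\|A-c'X\|$ for every $c$. Therefore
\[
|\E[we]|=|\E[(w-c'X)e]|\le\sigma\|A-c'X\|,
\]
and consequently
\begin{equation}\label{eq:cs}
\ub_g-\lb_g\le\frac{2\sigma}{p}\inf_c\|A-c'X\|.
\end{equation}

Put $v=p(1-p)$. If $m=0$, the constant predictor $p$ gives the claim. Otherwise fix $0<m_0<m$. By rescaling and shifting, there is a linear function $Z$ of $X$ with $\E[Z\mid S]=A$ and $\|Z-A\|\le1/m_0$. The variables $A-p$ and $Z-A$ are orthogonal. With $k=vm_0^2/(1+vm_0^2)$,
\[
\|A-p-k(Z-p)\|^2\le(1-k)^2v+k^2/m_0^2=(m_0^2+1/v)^{-1}.
\]
Insert this in \eqref{eq:cs} and let $m_0$ increase to $m$.

For the second claim, let $H=\sum_t(d_t-\bar d)^2$ and consider $\sum_t(d_t-\bar d)Y_t$. Its coefficients sum to zero, so it is a linear function of $V$ and does not involve $\alpha$. Its means in the two strata differ by $H$, and its variance within each is at most $\kappa^2H$. Hence $m^2\ge H/\kappa^2$. \qed

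\subsection{Proof of Theorem~\ref{thm:design}}\label{app:design}

\paragraph{Sufficiency.} Under monotonicity with $J\ge3$, the vectors $u_{11},u_{10},u_{00}$ are independent. Since their proportions are positive, \eqref{eq:t} and \eqref{eq:c} show that $x_{h1},x_{h0},x_{g0}$ are independent too. This is case (M).

Without monotonicity, let $J\ge3$. By (ii) and (iii), the inclusions in \eqref{eq:incl} are equalities for any arm with several groups. If both arms have several groups, independence of any three of the $u_s$ gives (C). If $J\ge4$, all four are independent. We then have (A) when $n_0\ge2$. When $n_0=1<n_1$, we have (B), because $\pi_{11}(h)$ and $\pi_{10}(h)$ are positive. In each case Proposition~\ref{prop:share} applies.

\paragraph{Nearby candidates are feasible.} Fix a cell $(g,r)$, in either arm, that contains two strata, and let $s$ be one of them. I claim that the true vector $\pi_s(g)\bar W_s$ is interior to the convex set
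\[
\{\E_g[wW]:0\le w\le\one\{R=r\}\}.
\]
It is generated by $w^*=\one\{R=r\}\Pr(S=s\mid W,G=g,R=r)$, and (i) gives $0<w^*<1$ almost surely on the cell. If it were not interior, a supporting hyperplane would give $c\ne0$ with
\[
\E_g[w^*c'W]=\E_g[\one\{R=r\}(c'W)_+].
\]
This forces $c'W=0$ almost surely on the cell, contradicting (i). Thus every candidate close enough to the truth is feasible, provided it leaves unchanged any cell with a single stratum.

\paragraph{Necessity.} Without monotonicity and with $n_0=n_1=1$, Proposition~\ref{prop:two} applies. In the remaining cases, by Lemma~\ref{lem:comp}, it suffices to find candidates of the kind just described that converge to the truth and have a different $\pi_{11}(g)$.

If $J=1$, move a small mass from $\pi_{10}(g)$ to $\pi_{11}(g)$. All the equations still hold, and so does monotonicity if it is maintained.

For $J\ge2$, I perturb the vectors $u_s$ continuously in a small $\epsilon\neq0$, keeping each observed vector in the span of the two stratum vectors of its cell. The new proportions are its coordinates in that basis. They are continuous in $\epsilon$, and hence remain positive. Vectors not mentioned are unchanged.

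\emph{Case $J=2$.} Set $\tilde u_{10}=(1-\epsilon)u_{10}+\epsilon u_{11}$. Only the cells containing stratum $10$ are affected, and in each the two stratum vectors still span $\R^2$. From \eqref{eq:t}, $\tilde\pi_{10}(g)=\pi_{10}(g)/(1-\epsilon)$. The mass of the cell is fixed, so $\pi_{11}(g)$ changes. This construction also preserves monotonicity.

\emph{Case $J=3$ and $n_0=1$, without monotonicity.} Use the same $\tilde u_{10}$. Let $\tilde u_{00}$ be the vector with first coordinate one in
\[
\spn(\tilde u_{10},x_{h0})\cap\spn(u_{01},u_{00}).
\]
At $\epsilon=0$, these are distinct planes in $\R^3$ that meet in the span of $u_{00}$. So $\tilde u_{00}$ is well defined and continuous for small $\epsilon$. The two planes of the treated arm are unchanged, $x_{h0}$ lies in $\spn(\tilde u_{10},\tilde u_{00})$, and cell $(h,1)$ is unaffected. As in the previous case, $\pi_{11}(g)$ changes.

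\emph{Case $J=3$ and $n_1=1$, without monotonicity.} Set $\tilde u_{10}=(1-\epsilon)u_{10}+\epsilon u_{00}$. Let $\tilde u_{11}$ be the vector with first coordinate one in
\[
\spn(\tilde u_{10},x_{g1})\cap\spn(u_{11},u_{01}).
\]
It is well defined and continuous for the same reason. The two planes of the comparison arm are unchanged, $x_{g1}$ lies in $\spn(\tilde u_{11},\tilde u_{10})$, and cell $(g,0)$ is unaffected. Let $\ell$ be the linear functional on $\spn(u_{11},u_{01})$ with $\ell(u_{11})=\lambda_{11}$ and $\ell(u_{01})=\lambda_{01}$. Then $y_h=\ell(x_{h1})$ for every $h$, so setting $\tilde\lambda_{11}=\ell(\tilde u_{11})$ preserves \eqref{eq:y}.

If $\pi_{11}(g)$ were unchanged, so would be $\pi_{10}(g)$, and \eqref{eq:t} would give
\[
\pi_{11}(g)(\tilde u_{11}-u_{11})=\epsilon\,\pi_{10}(g)(u_{10}-u_{00}).
\]
The left side is a multiple of $u_{11}-u_{01}$ and the right side is nonzero. This contradicts (iii). \qed

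\subsection{Proof of Proposition~\ref{prop:est}}\label{app:est}

The argument is the standard one for optimal values (Shapiro 1991). The chosen basis has full column rank. Hence $\hat z_g$, $\hat q_g$ and $\hat\lambda_{11}$ are smooth functions of sample means near their limits, and they are $\sqrt N$-consistent.

Let $Q$ be the first criterion in \eqref{eq:dual}, $\beta^*$ its minimizer, and $\hat Q$ its sample version. The functions $\hat Q$ are convex and converge pointwise in probability to $Q$. A minimizer $\hat\beta$ therefore exists with probability tending to one, and $\hat\beta\to\beta^*$ in probability (Newey and McFadden 1994, Theorem 2.7).

The functions $R(\Delta-\beta'X)_+$ are Lipschitz in $\beta$ with a square-integrable constant, so they form a Donsker class on bounded sets of $\beta$ (van der Vaart 1998, Example 19.7). Together with $\hat z_g-z_g=O_p(N^{-1/2})$, this gives
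\[
(\hat Q-Q)(\hat\beta)-(\hat Q-Q)(\beta^*)=o_p(N^{-1/2}).
\]
It follows that
\[
\hat Q(\beta^*)\ge\hat Q(\hat\beta)\ge Q(\beta^*)+(\hat Q-Q)(\hat\beta)=\hat Q(\beta^*)+o_p(N^{-1/2}).
\]
The second program is symmetric. Up to $o_p(N^{-1/2})$, both estimated endpoints are thus smooth functions of finitely many sample means with finite variances, with the solutions of \eqref{eq:dual} held at their true values. The central limit theorem and the delta method complete the proof. \qed

\end{document}
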